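\documentclass[12pt,a4paper,oneside]{article}
\usepackage[authoryear]{natbib}
\usepackage{times,amsfonts,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\seeapp}{\par\noindent\textup{\textbf{Proof.} See appendix.}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{On the predictive risk of the independence Jeffreys prior for skew--symmetric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much is lost by deriving the prior of the skewness parameter $\lambda$ of a skew--symmetric model as if the location and the scale were known. The loss is measured by the Kullback--Leibler risk accumulated in predicting a sample of size $n$. The worst--case risk of the independence Jeffreys prior is shown to be $2\log n+O(1)$, which is the rate of a regular model with four parameters. The minimax risk over the whole parameter space is $\frac32\log n+\log\log n$ plus an explicit constant, up to $o(1)$. It is attained by priors of the form $\sigma^{-1}p_n(\lambda)$, and such priors can attain it only if they make $\log|\lambda|/\log n$ asymptotically uniform. No procedure chosen without knowledge of $n$ stays within a constant of the minimax risk, and a series test identifies the attainable excess. The results are illustrated with the skew--logistic model.
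\end{abstract}

\section{Introduction}

A common way of modelling asymmetric data is to multiply a symmetric density $f$ by the distribution function $G$ of a second symmetric density $g$. This produces the \emph{skew--symmetric} densities
\begin{equation}\label{model}
s(y;\mu,\sigma,\lambda)=\frac{2}{\sigma}f\left(\frac{y-\mu}{\sigma}\right)G\left(\lambda\frac{y-\mu}{\sigma}\right),
\end{equation}
with location $\mu\in\R$, scale $\sigma>0$ and skewness $\lambda\in\R$ \citep{A85,W04}. The skew--normal and the skew--logistic are the best known examples. As $\lambda\to\pm\infty$, the density (\ref{model}) tends to a half--$f$ density, which has a jump at $\mu$.

The likelihood need not vanish in this limit, so the tails of the prior of $\lambda$ matter. \cite{LL06} and \cite{BGL13} found that the Jeffreys prior $p_J$ of $\lambda$, calculated with $(\mu,\sigma)$ known, is proper with tails $|\lambda|^{-3/2}$ in the skew--normal and skew--$t$ models. \cite{RL14} extended this result to the class (\ref{model}) and showed that the independence Jeffreys prior is $\sigma^{-1}p_J(\lambda)$. They also proposed the \emph{benchmark} priors
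\begin{equation}\label{bench}
\Pi_p(d\mu,d\sigma,d\lambda)=\sigma^{-1}p(\lambda)\,d\mu\,d\sigma\,d\lambda,
\end{equation}
where $p$ is any probability density, and left the choice of $p$ open. Later proposals for $p$ have tails $|\lambda|^{-3/2}$ or $|\lambda|^{-2}$ \citep{DLR18,R26}, or $|\lambda|^{-5/2}$ \citep{LR22}. They have been compared mainly by simulation at fixed values of $\lambda$.

A standard justification of Jeffreys priors is that they predict well. In a regular model with $d$ parameters, restricted to a compact set, the minimax cumulative Kullback--Leibler risk is
\begin{equation}\label{CB}
\frac d2\log\frac{n}{2\pi e}+\log\int\sqrt{\det {\mathcal I}(\theta)}\,d\theta+o(1),
\end{equation}
where ${\mathcal I}$ is the Fisher information matrix, and the Jeffreys prior is asymptotically least favourable \citep{CB94}. Extensions to other sets on which the integral is finite are given by \cite{XB97} and \cite{TB24}. A parameter that locates a jump contributes $\log n$ instead of $\frac12\log n$ \citep{GS97}. For a location--scale family of known shape, the independence Jeffreys prior $\sigma^{-1}$ is exactly minimax after conditioning on initial observations (\citealp{LB04}; see also \citealp{SDG06}). Infinite integrals in (\ref{CB}) have been considered for exponential families by \cite{GH09}, and unbounded regression weights by \cite{DJWS24}. None of these results covers (\ref{model}). Its shape is unknown, and it is not uniformly regular. Moreover, the integral in (\ref{CB}) diverges even when $(\mu,\sigma)$ is confined to a compact rectangle.

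The question addressed here is whether the independence Jeffreys prior remains optimal for prediction when all three parameters are unknown and, if it does not, what should replace it. In Section \ref{Risk} we calculate the risk of the priors (\ref{bench}). The tails $|\lambda|^{-3/2}$ give the usual rate when $(\mu,\sigma)$ is known, but otherwise they cost as much as an additional parameter. In Section \ref{Minimax} we obtain the minimax risk among all predictors up to $o(1)$, describe the priors that attain it, and determine what can be achieved by a prior that does not depend on $n$. Section \ref{Logistic} treats the skew--logistic model, and Section \ref{Discussion} discusses the scope of the results.

\section{Predictive risk of the independence Jeffreys prior}\label{Risk}

Write $\varphi=\log f$ and $\gamma=\log G$. The following condition is assumed in all of our results.

\begin{description}
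\item[Condition R] The densities $f$ and $g$ are positive on $\R$, and:
\begin{enumerate}[(i)]
\item $f$ and $g$ are symmetric about $0$ with finite second moments, and $f$ is unimodal.
\item $\varphi''$ and $\gamma''$ are continuous and bounded, and $\kappa=\int\{1+x\varphi'(x)\}^2f(x)\,dx<\infty$.
\item $\int(1+u^2)H(u)G(u)\,du<\infty$, where
\[
H(u)=\sup\{\gamma'(v)^2+|\gamma''(v)|:\ |v-u|\le(1+|u|)/2\}.
\]
\end{enumerate}
\end{description}

Each of $f$ and $g$ may be normal, logistic, or Student--$t$ with more than two degrees of freedom. The Fisher information matrix is allowed to be singular at $\lambda=0$, as it is for the skew--normal model \citep{HL12}.

Put $s_\lambda(y)=s(y;0,1,\lambda)$ and $g_j=\int u^jg(u)^2/G(u)\,du$ for $j=0,1,2$. The Jeffreys prior of $\lambda$ is $p_J\propto\sqrt I$, where
\[
I(\lambda)=2\int x^2f(x)\frac{g(\lambda x)^2}{G(\lambda x)}\,dx.
\]
Under Condition R the ratio $g^2/G$ is bounded (see the appendix) and $g_2$ is finite. Dominated convergence then shows that $I$ is positive and continuous, and that $|\lambda|^3I(\lambda)\to2f(0)g_2$ as $|\lambda|\to\infty$. Thus $p_J(\lambda)$ lies between two positive multiples of $(1+|\lambda|)^{-3/2}$.

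Let $Y_1,Y_2,\dots$ be \emph{i.i.d.} from (\ref{model}), and let $\theta=(\mu,\sigma,\lambda)$. Since two observations are needed to obtain a proper posterior from (\ref{bench}), prediction starts with the third. A \emph{predictor} $q$ is any sequence of conditional densities $q(y_i\mid y_1,\dots,y_{i-1})$, $i\ge3$. Its risk, and the minimax risk, are
\[
R_n(\theta,q)=\sum_{i=3}^n\E_\theta\log\frac{s(Y_i;\theta)}{q(Y_i\mid Y_1,\dots,Y_{i-1})},\qquad V_n=\inf_q\sup_\theta R_n(\theta,q).
\]
The supremum is over the whole parameter space. When $q$ is the posterior predictive density under (\ref{bench}), the risk is free of $(\mu,\sigma)$ and we denote it by $R_n(\lambda,p)$.

Two constants appear in the results. Let $X_1,X_2$ be independent with density $2f$ on $(0,\infty)$, and define
\begin{equation}\label{constants}
K=2f(0)\sqrt{\kappa\,(g_0g_2-g_1^2)},\qquad \tau=\E\log\{8|X_1-X_2|f(X_1)f(X_2)\}.
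\end{equation}
The Cauchy--Schwarz inequality gives $K>0$. The first result shows that the risk is governed by the prior density of $\log|\lambda|$.

\begin{theorem}\label{ThRisk}
For $t\ge0$, let $w_p(t)$ be the infimum of $(1+|\lambda|)p(\lambda)$ over the set where $(1+t)/2\le1+|\lambda|\le2(1+t)$.
\begin{enumerate}[(i)]
\item There is a constant $C$, depending only on $f$ and $g$, such that for all $p$, $\lambda$ and $n\ge3$,
\[
R_n(\lambda,p)\le\tfrac32\log n-\log w_p(\min\{|\lambda|,n\})+C.
\]
\item Let $|\lambda_n|\to\infty$ with $\lambda_n=o(n/\log n)$, and let $p_n$ be densities with $\log p_n(\lambda_n)=O(\log n)$. Suppose that $p_n(t\lambda_n)/p_n(\lambda_n)$ is bounded over $n$ and $t\in[\frac12,2]$, and tends to $1$ whenever $t=t_n\to1$. Then
\[
R_n(\lambda_n,p_n)=\frac32\log\frac{n}{2\pi e}+\log\frac{K}{|\lambda_n|\,p_n(\lambda_n)}-\tau+o(1).
\]
\end{enumerate}
\seeapp
\end{theorem}

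For priors with polynomial tails, the bound in (i) is attained up to a constant when $|\lambda|\ge n$.

\begin{theorem}\label{ThTails}
Let $\delta>0$.
\begin{enumerate}[(i)]
\item If $(1+|\lambda|)^{1+\delta}p(\lambda)$ is bounded above, then $\inf_{|\lambda|\ge n}R_n(\lambda,p)\ge(\frac32+\delta)\log n-O(1)$.
\item If it is bounded away from zero, then $\sup_\lambda R_n(\lambda,p)\le(\frac32+\delta)\log n+O(1)$.
\end{enumerate}
\seeapp
\end{theorem}

\begin{corollary}\label{CorJ}
The independence Jeffreys prior satisfies
\[
\sup_\lambda R_n(\lambda,p_J)=2\log n+O(1).
\]
If $|\lambda_n|\to\infty$ and $\lambda_n=o(n/\log n)$, then $R_n(\lambda_n,p_J)=\frac32\log n+\frac12\log|\lambda_n|+O(1)$.

\noindent\textup{\textbf{Proof.} Apply Theorem \ref{ThTails} with $\delta=1/2$, and Theorem \ref{ThRisk}(ii) with $p_n=p_J$.}
\end{corollary}

Theorem \ref{ThTails} also applies to the other proposals when they are used in (\ref{bench}). A bounded $p$ with tails $O(|\lambda|^{-2})$ has worst--case risk at least $\frac52\log n-O(1)$, and one with tails $O(|\lambda|^{-5/2})$ has at least $3\log n-O(1)$. Under a normal prior on $\lambda$, the worst--case risk grows faster than every multiple of $\log n$.

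By (\ref{CB}), the rate $2\log n$ is that of a regular model with four parameters. There is no such excess in the model for which $p_J$ was derived.

\begin{remark}\label{Known}
If $(\mu,\sigma)=(0,1)$ is known, then $p_J$ achieves the one--parameter rate uniformly on $\R$:
\[
\sup_\lambda\E_\lambda\log\frac{\prod_{i=1}^n s_\lambda(Y_i)}{\int\prod_{i=1}^n s_t(Y_i)\,p_J(t)\,dt}\le\frac12\log n+O(1).
\]
\seeapp
\end{remark}

The excess can be explained informally as follows. For large $\lambda$, the density (\ref{model}) rises from nearly zero across a window of width $\sigma/\lambda$, which contains about $n/\lambda$ observations. These observations determine $\log\lambda$ with error $\sqrt{\lambda/n}$, and $\mu$ with error $\sigma/\sqrt{n\lambda}$. The product of the two errors is free of $\lambda$. Hence each doubling of $\lambda$, up to about $n$, contributes the same number of distinguishable distributions. The independence Jeffreys prior takes account of the precision lost on $\lambda$. It ignores the precision gained on $\mu$, because a factor depending on $\lambda$ counts as a constant in the Jeffreys prior of $\mu$.

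\section{Existence of a minimax prior}\label{Minimax}

We now compare (\ref{bench}) with all predictors, whether Bayesian or not.

\begin{theorem}\label{ThMinimax}
The following statements hold as $n\to\infty$.
\begin{enumerate}[(i)]
\item The minimax risk is
\begin{equation}\label{value}
V_n=\frac32\log\frac{n}{2\pi e}+\log\log n+\log(2K)-\tau+o(1).
\end{equation}
\item Let $\epsilon_n=(\log n)^{-1/4}$. Let $p_n^*$ be the symmetric prior under which $\log(1+|\lambda|)/\log(4n)$ has density $1-\epsilon_n+\epsilon_n/\{\pi\sqrt{t(1-t)}\}$, $0<t<1$. Then $\sup_\lambda R_n(\lambda,p_n^*)=V_n+o(1)$.
\item If $\sup_\lambda R_n(\lambda,p_n)=V_n+o(1)$, then the law of $\operatorname{sign}(\lambda)\log(1+|\lambda|)/\log n$ under $p_n$ converges to the uniform distribution on $(-1,1)$.
\end{enumerate}
\seeapp
\end{theorem}

The proof of Theorem \ref{ThRisk} shows that $\sqrt{\det{\mathcal I}(\theta)}\sim K/(\sigma^2|\lambda|)$ as $|\lambda|\to\infty$. The term $\log(2K\log n)$ in (\ref{value}) therefore corresponds to cutting off the integral over $\lambda$ in (\ref{CB}) at $|\lambda|=n$. Part (ii) shows that nothing is lost asymptotically by keeping to the class (\ref{bench}). Part (iii) shows that the optimal members of this class have no proper limit.

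The prior $p_n^*$ depends on the sample size, which is undesirable when observations arrive sequentially. The next result gives the cost of removing this dependence.

\begin{theorem}\label{ThFixed}
For a nondecreasing sequence $\omega_n\ge0$, the following are equivalent:
\begin{enumerate}[(i)]
\item Some predictor $q$, not depending on $n$, satisfies $\sup_\theta R_n(\theta,q)\le V_n+\omega_n+O(1)$.
\item Some density $p$, not depending on $n$, satisfies $\sup_\lambda R_n(\lambda,p)\le V_n+\omega_n+O(1)$.
\item $\displaystyle\sum_{n\ge3}\frac{e^{-\omega_n}}{n\log n}<\infty$.
\end{enumerate}
\seeapp
\end{theorem}

In particular, no fixed prior on $(\mu,\sigma,\lambda)$, of any form, is minimax up to a constant. An excess of $(1+\epsilon)\log\log\log n$ is attainable for every $\epsilon>0$, but not for $\epsilon=0$.

A simple fixed prior with the correct leading term is
\begin{equation}\label{pzero}
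p_0(\lambda)=\frac{1}{2(1+|\lambda|)\{1+\log(1+|\lambda|)\}^2},
\end{equation}
which resembles the universal prior for the integers of \cite{R83}. By Theorem \ref{ThRisk}(i), its risk is at most $\frac32\log n+2\log\log n+O(1)$. The same bound holds for the mixture $(1-\epsilon)p_J+\epsilon p_0$, for any fixed $0<\epsilon<1$. By (\ref{identity}) in the appendix, the risk of this mixture never exceeds that of $p_J$ by more than $-\log(1-\epsilon)$, whatever $n$ and $\lambda$. The extra $\frac12\log n$ in Corollary \ref{CorJ} can thus be removed at an arbitrarily small cost elsewhere.

\section{Skew--logistic model}\label{Logistic}

Let $G(u)=1/(1+e^{-u})$ and $f=g=G(1-G)$. Then $\gamma'=1-G$, $\gamma''=-g$, $\varphi'=1-2G$ and $\varphi''=-2g$, so that Condition R holds. Since $g^2/G=(g+g')/2$ and $g''=g-6g^2$, integration by parts gives
\[
g_0=\frac12,\qquad g_1=-\frac12,\qquad g_2=\frac{\pi^2}{6},\qquad \kappa=1+2\int x^2g(x)^2dx=\frac{\pi^2+3}{9}.
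\]
It follows that $(2K)^2=(\pi^4-9)/108$. The logistic distribution has entropy $2$, and so (\ref{value}) becomes
\[
V_n=\frac32\log\frac{n}{2\pi e}+\log\log n+\frac12\log\frac{\pi^4-9}{108}+4-\E\log(8|X_1-X_2|)+o(1),
\]
where $X_1$ and $X_2$ are independent half--logistic variables.

For this model, \cite{RL14} approximate $p_J$ by a Student--$t$ density with $1/2$ degrees of freedom. By Theorem \ref{ThTails}, a Student--$t$ prior with $\delta$ degrees of freedom has worst--case risk $(\frac32+\delta)\log n+O(1)$, whatever its scale. The approximation therefore has the same worst--case rate as $p_J$, and no fixed Student--$t$ prior attains the leading term of $V_n$.

\section{Discussion}\label{Discussion}

The tails $|\lambda|^{-3/2}$ are usually regarded as very heavy. We have shown that, for worst--case prediction with unknown location and scale, they are too light. The appropriate tails are $|\lambda|^{-1}$ up to logarithmic factors, for every $f$ and $g$ satisfying Condition R.

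These conclusions are asymptotic, and they concern strongly skewed distributions. At any fixed $\lambda$, the risk of the independence Jeffreys prior is at most $\frac32\log n+O(1)$. In the range covered by Corollary \ref{CorJ}, it exceeds the minimax risk once $|\lambda|$ is large compared with $(\log n)^2$. We make no claim about the coverage of credible intervals. Condition R also excludes non--smooth kernels, and kernels with infinite variance, for which $p_J$ has a pole at the origin.

A natural extension is to linear regression with errors from (\ref{model}). The informal count in Section \ref{Risk} suggests that, with two or more regression coefficients, the largest values of $|\lambda|$ dominate and the $\log\log n$ term disappears. We have not proved this.

\section*{Appendix}

\subsection*{Preliminaries}

The letter $C$ denotes a positive constant which may change from line to line. It never depends on $n$, on the parameters, or on the auxiliary variables $k$, $M$, $t$ and $x$, unless these are said to be fixed. The symbols $\PP_\lambda$ and $\E_\lambda$ refer to $\theta=(0,1,\lambda)$, and $L_\theta=\prod_{i\le n}s(Y_i;\theta)$. Reflecting the data changes the sign of $\lambda$, so it is enough to bound risks at $\lambda\ge0$.

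A nonnegative function $\psi$ on $\R$ with $|\psi''|\le C$ satisfies $\psi'^2\le2C\psi$. Taking $\psi=-\gamma$ and $\psi=\varphi(0)-\varphi$ shows that $g^2/G$, $g$ and $f'$ are bounded. We repeatedly use that $s_\lambda\le2f$, that the law of $|Y_1|$ under $\PP_\lambda$ is free of $\lambda$, and that
\begin{equation}\label{window}
\lambda\,\E_\lambda\psi(\lambda Y_1)=2\int\psi(u)f(u/\lambda)G(u)\,du,\qquad\lambda>0.
\end{equation}

Let $m_p=\int L_\theta\,\Pi_p(d\theta)$ be the marginal density of the sample. For $n=2$, change variables from $(\mu,\sigma)$ to $z_i=(y_i-\mu)/\sigma$, $i=1,2$. This gives $m_p(y_1,y_2)=1/(2|y_1-y_2|)$, an identity due to \cite{BPV98}. It also shows that the posterior density of $(z_1,z_2,\lambda)$ is
\begin{equation}\label{posttwo}
2s_\lambda(z_1)s_\lambda(z_2)p(\lambda)\quad\text{on}\quad\{\operatorname{sign}(z_2-z_1)=\operatorname{sign}(y_2-y_1)\}.
\end{equation}
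Hence $m_p$ is finite almost everywhere for $n\ge2$, and
\begin{equation}\label{identity}
R_n(\lambda,p)=\E_\lambda\log\frac{L_\theta}{m_p}-\tau(\lambda),\qquad\tau(\lambda)=\E_\lambda\log\{2|Y_1-Y_2|s_\lambda(Y_1)s_\lambda(Y_2)\}.
\end{equation}
Since $|s_\lambda\log s_\lambda|\le C(1+y^2)f$, the function $\tau(\lambda)$ is bounded. By dominated convergence it tends to $\tau$ as $|\lambda|\to\infty$.

Write $m_p(A)$ for the integral of $m_p$ over an event $A$. If $A$ is invariant under increasing affine transformations of the data, put $Q_p(A)=\int\PP_\lambda(A)p(\lambda)\,d\lambda$. Let $\hat\mu$ and $\hat\sigma$ be equivariant location and scale statistics. For a fixed vector $z$, the map that takes $(\mu,\log\sigma)$ to the value of $(\hat\mu,\log\hat\sigma)$ at $\mu+\sigma z$ is a bijection with unit Jacobian. Fubini's theorem then gives, for invariant $A$ and $B\subset\R^2$ of area $|B|$,
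\begin{equation}\label{haar}
m_p\big(A\cap\{(\hat\mu,\log\hat\sigma)\in B\}\big)=|B|\,Q_p(A).
\end{equation}
Finally, Markov's inequality gives, for every event $A$ and $x>0$,
\begin{equation}\label{markov}
\PP_\lambda(m_p/L_\theta>x)\le\PP_\lambda(A^c)+m_p(A)/x.
\end{equation}

\subsection*{Proof of Theorem \ref{ThRisk}}

Given $\theta=(0,1,\lambda)$ with $\lambda\ge1$, describe another point $\theta'=(\mu',\sigma',\lambda')$ by
\[
a=\lambda\mu',\qquad1+b=1/\sigma',\qquad1+c=\lambda'/(\lambda\sigma').
\]
Then $\Pi_p(d\theta')=p(\lambda')(1+b)^{-2}da\,db\,dc$, and $\log s(y;\theta')=\log2+\ell_1(y;a/\lambda,b)+\ell_2(\lambda y;a,c)$, where
\[
\ell_1(y;\mu',b)=\log(1+b)+\varphi((1+b)(y-\mu')),\qquad\ell_2(u;a,c)=\gamma((1+c)(u-a)).
\]
The scores for $a$, $b$ and $c$ at the origin are
\begin{equation}\label{scores}
-\varphi'(y)/\lambda-\gamma'(\lambda y),\qquad1+y\varphi'(y),\qquad\lambda y\,\gamma'(\lambda y).
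\end{equation}
They have mean zero, because $\int s_\lambda'=0$, $\int(yf)'=0$, and $yf(y)g(\lambda y)$ is odd. If $|a|,|b|,|c|\le\frac14$, then $\lambda/2\le\lambda'\le2\lambda$ and $|(1+c)(u-a)-u|\le(1+|u|)/2$. On this cube the Hessians with respect to the parameters satisfy
\begin{equation}\label{hess}
\|\nabla^2\ell_1\|\le C(1+y^2),\qquad\|\nabla^2\ell_2\|\le C\{(1+u^2)H(u)+(1+u^2)^{-1}\}.
\end{equation}
Here we used $2|\gamma'|\le(1+u^2)\gamma'^2+(1+u^2)^{-1}$. The first bound is integrable against $f$, and the second against $G$.

\medskip\noindent\textbf{(i)} Restricting the integral $m_p$ to a set $B$ and applying Jensen's inequality gives the resolvability bound \citep{B98}
\[
\E_\lambda\log(L_\theta/m_p)\le n\sup_{\theta'\in B}\KL(\theta\|\theta')-\log\Pi_p(B),
\]
where $\KL(\theta\|\theta')$ is the Kullback--Leibler divergence for one observation. By (\ref{identity}), it suffices to find $B$ on which $\KL(\theta\|\theta')\le C/n$ and with $\Pi_p(B)\ge n^{-3/2}w_p(\min\{\lambda,n\})/C$.

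If $1\le\lambda\le n$, take $B_\lambda=\{|a|,|c|\le\frac14\sqrt{\lambda/n},\ |b|\le\frac14n^{-1/2}\}$, which has the required mass. Taylor's formula, (\ref{window}) and (\ref{hess}) give $\KL(\theta\|\theta')\le C\{b^2+(a^2+c^2)/\lambda\}\le C/n$.

If $0\le\lambda<1$, let each coordinate of $(\mu',1/\sigma',\lambda'/\sigma')$ lie within $\frac14n^{-1/2}$ of its true value. In these coordinates the scores have mean zero and the Hessian is bounded by $C(1+y^2)$, so the same argument applies.

If $\lambda>n$, take the set $B_n$, with coordinates $(a,b,c)$ centred at $(0,1,n)$. Since $\gamma\le0$,
\[
\KL(\theta\|\theta')\le\E_\lambda\{\ell_1(Y_1;0,0)-\ell_1(Y_1;a/n,b)\}+\E_\lambda|\ell_2(nY_1;a,c)|.
\]
The first term is at most $C(|a|/n+b^2)\le C/n$, because $1+Y_1\varphi'(Y_1)$ has mean zero. As $G(\lambda u/n)\le2G(u)$, the second is at most $4f(0)n^{-1}\int|\ell_2(u;a,c)|G(u)\,du$. For $u\ge1$ we have $|\ell_2|\le2\{1-G((u-1)/2)\}$, and for $u<1$ we have $|\ell_2|\le|\gamma(u)|+(1+|u|)H(u)^{1/2}$. The integral is therefore bounded, by $G(-|u|)\le C/u^2$, Condition R.iii and the Cauchy--Schwarz inequality.

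\medskip\noindent\textbf{(ii)} We follow the classical scheme of a local expansion combined with tests \citep{IH81}. Both must be established along a sequence that approaches the half--$f$ limit. Write
\[
\lambda=\lambda_n,\quad p=p_n,\quad N=n/\lambda,\quad v=\lambda p(\lambda)n^{-3/2},\quad h=(\sqrt N a,\sqrt n\,b,\sqrt N c).
\]
By assumption $N/\log n\to\infty$ and $v\ge n^{-C}$. With $\Lambda(h)=\log(L_{\theta'}/L_\theta)$, define
\[
X=\frac{m_p}{vL_\theta}=\int e^{\Lambda(h)}\rho(h)\,dh,\qquad\rho(h)=\frac{p(\lambda')}{(1+b)^2p(\lambda)}.
\]
The function $\rho$ tends to $1$ locally uniformly, and it is bounded on $\|h\|\le\sqrt N/4$. By (\ref{identity}), we have to show that
\begin{equation}\label{goal}
\E_\lambda\log X\to\tfrac32\log(2\pi e)-\log K.
\end{equation}

\emph{Step 1: local expansion.} Let $\Delta=\nabla\Lambda(0)$ and
\[
J=\begin{pmatrix}2f(0)g_0&0&-2f(0)g_1\\0&\kappa&0\\-2f(0)g_1&0&2f(0)g_2\end{pmatrix},\qquad\det J=K^2.
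\]
The term $\varphi'/\lambda$ in (\ref{scores}) contributes a variable of variance $O(1/\lambda)$ to $\Delta_1$. By (\ref{window}) and dominated convergence, the covariance matrix of $(\Delta_1,\Delta_3)$ tends to the corresponding block of $J$, and Lindeberg's condition holds because $N\to\infty$. The summands of $\sqrt n\Delta_2$ have a fixed law with variance $\kappa$. The remaining covariances are, up to sign and $o(1)$,
\[
\sqrt\lambda\,\E_\lambda[\{1+Y_1\varphi'(Y_1)\}(\lambda Y_1)^j\gamma'(\lambda Y_1)],\qquad j=0,1.
\]
For fixed $M$, the event $|\lambda Y_1|\le M$ contributes $O(\lambda^{-1/2})$. By the Cauchy--Schwarz inequality, its complement contributes at most $C(\int_{|u|>M}u^{2j}g^2/G)^{1/2}$, which is small for large $M$. Hence the covariance matrix of $\Delta$ tends to $J$, and $\Delta$ converges in law to ${\mathcal N}(0,J)$.

Next, whenever $\int|\psi|G<\infty$,
\[
N^{-1}\sum_{i\le n}\psi(\lambda Y_i)\to2f(0)\int\psi G\quad\text{in }L^1.
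\]
For bounded $\psi$ with compact support this holds because the variance is $O(1/N)$. The general case follows by approximation, using (\ref{window}). We apply this to $\nabla^2\ell_2(\cdot\,;0,0)$, whose entries are $\gamma''$, $-\gamma'-u\gamma''$ and $u^2\gamma''$. Since $\gamma''G=g'-g^2/G$, $\int g'=\int u^2g'=0$ and $\int ug'=-1$, the limits are the corresponding entries of $-J$. Similarly, $n^{-1}\sum\{Y_i^2\varphi''(Y_i)-1\}\to-\kappa$ in $L^1$, by the law of large numbers and integration by parts. The other contributions of $\ell_1$ to $\nabla^2\Lambda$ are $O(\lambda^{-1/2})$ in $L^1$. By (\ref{hess}), continuity and dominated convergence, $\nabla^2\Lambda(h)-\nabla^2\Lambda(0)$ has a supremum over $\|h\|\le M$ that tends to zero in $L^1$. Thus, for every fixed $M$,
\begin{equation}\label{lan}
\E_\lambda\sup_{\|h\|\le M}\left|\Lambda(h)-h^\top\Delta+\tfrac12h^\top Jh\right|\to0.
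\end{equation}

\emph{Step 2: separation.} Consider the intervals
\[
E_1=(-1/\lambda,0],\quad E_2=(0,1/\lambda],\quad E_3=(-\infty,0],\quad E_4=[-1,1],\quad E_5=[-2,2].
\]
Let $P_j$ and $P_j'$ be their probabilities under $\theta$ and $\theta'$, and let $\xi=(a^2+\lambda b^2+c^2)^{1/2}$. We claim that there is $\eta>0$ such that, for all large $\lambda$ and all $\theta'$,
\begin{equation}\label{sep}
\sqrt\lambda\,\max_j\left|\sqrt{P_j'}-\sqrt{P_j}\right|\ge\eta\min\{1,\xi\}.
\end{equation}
If not, there are sequences with $\lambda\to\infty$ and $\xi>0$ along which the left side is $o(\min\{1,\xi\})$. Since $\lambda P_1$ and $\lambda P_2$ are bounded, it follows that
\begin{equation}\label{small}
\lambda(P_1'-P_1),\quad\lambda(P_2'-P_2),\quad\sqrt\lambda\,(P_j'-P_j)\ \ (j=3,4,5)\quad\text{are }o(\min\{1,\xi\}).
\end{equation}

Let $S_t$ be the distribution function of $s_t$. The half--$f$ laws extend $t\mapsto S_t$ continuously to $[-\infty,\infty]$ in the supremum norm. With $z_x=(x-\mu')/\sigma'$, the cases $j=3,4,5$ of (\ref{small}) give $S_{\lambda'}(z_x)\to S_\infty(x)$ for $x=0,1,2$. For $x=1,2$ the limit is in $(0,1)$, so $z_1$ and $z_2$ are bounded, and so is $z_0=2z_1-z_2$. For $t\ne+\infty$ the function $S_t$ is everywhere positive, whereas $S_\infty(0)=0$. This forces $\lambda'\to+\infty$, and then $z_1\to1$ and $z_2\to2$. Hence $a/\lambda\to0$, $b\to0$, and eventually $1+c>0$.

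For $j=1,2$, put $D_j=\lambda E_j$, so that $D_1=(-1,0]$ and $D_2=(0,1]$. Then
\begin{equation}\label{cells}
\lambda P_j'=2(1+b)\int_{D_j}f\left(\frac{(1+b)(u-a)}{\lambda}\right)G((1+c)(u-a))\,du.
\end{equation}
By (\ref{small}), $\int_{D_j}G((1+c)(u-a))\,du\to\int_{D_j}G\in(0,1)$. The value of the integrand at $u=0$ lies between these two integrals, so the intercept of the map $u\mapsto(1+c)(u-a)$ is bounded. Its slope is also bounded, since otherwise the integral over $D_1$ would tend to zero along a subsequence. As $G$ is strictly increasing, any limit of these affine maps agrees with the identity at an interior point of $D_1$ and at an interior point of $D_2$. It is therefore the identity, and so $a,c\to0$.

The mean value theorem applied to (\ref{cells}), with $|b|\le\xi/\sqrt\lambda$, now gives
\[
\lambda(P_j'-P_j)=2f(0)\int_{D_j}(cu-a)g(u)\,du+o(\xi),\qquad j=1,2.
\]
Under $\theta'$, the interval $\mu'+E_4$ has probability $S_\infty(1+b)$, which differs from $P_4'$ by $O(|a|/\lambda)$. Therefore
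\[
\sqrt\lambda\,(P_4'-P_4)=2f(1)\sqrt\lambda\,b+o(\xi).
\]
The three leading terms form a fixed invertible linear function of $(a,\sqrt\lambda\,b,c)$, because a nonzero affine function cannot vanish in the interior of both $D_1$ and $D_2$. By (\ref{small}) we get $\xi=o(\xi)$. This contradiction proves (\ref{sep}).

\emph{Step 3: distant parameters.} Let $n_j$ be the number of $Y_3,\dots,Y_n$ in $E_j$. Let $A_t$ be the event that $|\sqrt{n_j}-\sqrt{(n-2)P_j}|\le t$ for all $j$. The square root of a binomial variable deviates from the square root of its mean by $t$ or more with probability at most $2e^{-t^2}$. This follows from Chernoff's bound, since the Kullback--Leibler divergence dominates the squared Hellinger distance. Using (\ref{sep}) and $\|h\|=\sqrt N\xi$, we obtain
\[
\PP_\lambda(A_t^c)\le10e^{-t^2},\qquad\PP_{\theta'}(A_t)\le2\exp\left\{-\left(\tfrac\eta2\min\{\sqrt N,\|h\|\}-t\right)_+^2\right\}.
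\]
Let $F_k$ be the event that $Y_1$ and $\log|Y_2-Y_1|$ both lie in $[-k,k]$. Chebyshev's inequality gives $\PP_\lambda(F_k^c)\le C/k^2$, and (\ref{haar}) gives $m_p(F_k)=4k^2$. The events $A_t$ and $F_k$ are independent under every $\theta'$.

Let $X_M$ be the part of the integral $X$ over $\|h\|>M$, and put $\bar t=\eta\sqrt N/16$. Splitting the range at $\|h\|=\sqrt N/4$ gives, for $1\le t\le\bar t$,
\begin{align}
\E_\lambda[X_M1_{A_t\cap F_n}]&=v^{-1}\int_{\|h\|>M}\PP_{\theta'}(A_t)\PP_{\theta'}(F_n)\,\Pi_p(d\theta')\notag\\
&\le C\int_{\|h\|>M}e^{-(\eta\|h\|/2-t)_+^2}\,dh+8n^2v^{-1}e^{-\bar t^{\,2}}.\label{far}
\end{align}
The last term tends to zero because $N/\log n\to\infty$. Choosing first $t$ and then $M$ large makes $X_M$ arbitrarily small in probability for all large $n$. Together with (\ref{lan}) and the tightness of $\Delta$, this yields
\[
\log X=\tfrac32\log(2\pi)-\log K+\tfrac12\Delta^\top J^{-1}\Delta+o_P(1).
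\]
The quadratic form converges in law to $\chi_3^2$. Thus (\ref{goal}) follows if $\log X$ is uniformly integrable.

\emph{Step 4: uniform integrability.} We have $\log X\ge-C-\sup_{\|h\|\le1}|\Lambda(h)|$. The right side is uniformly integrable, by (\ref{lan}) and the boundedness of $\E_\lambda\|\Delta\|^2$. For the upper tail, (\ref{far}) with $M=0$ gives
\[
\PP_\lambda(X>x)\le10e^{-t^2}+Cn^{-2}+Ct^3/x,\qquad1\le t\le\bar t.
\]
If $1\le x\le v^{-2}$, take $t=\min\{x^{1/4},\bar t\}$. Since $x\le n^C$ and $e^{-\bar t^{\,2}}\le n^{-2}$, the bound is at most $Cx^{-\epsilon}$ for a fixed $\epsilon>0$. If $x>v^{-2}$, use (\ref{markov}) with $A=F_k$ and $k=(xv)^{1/4}$. This gives $\PP_\lambda(X>x)\le C(xv)^{-1/2}\le Cx^{-1/4}$. Hence $\log X$ has a uniformly exponential upper tail, which completes the proof.

\subsection*{Proof of Theorem \ref{ThTails}}

Part (ii) follows from Theorem \ref{ThRisk}(i). For part (i), and for the later proofs, we need an invariant statistic that measures the sharpness of the lower edge of the sample. Let $Y_{(1)}\le\dots\le Y_{(n)}$ be the order statistics, let $r=\lfloor n/2\rfloor$, and put
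\[
\hat\sigma=\prod_{i=1}^r|Y_{2i}-Y_{2i-1}|^{1/r},\qquad T_n=\frac{n(Y_{(j+1)}-Y_{(1)})}{\hat\sigma}.
\]

\begin{lemma}\label{Edge}
Fix $\beta>0$ and an integer $j>6\beta$. For all large $n$ and all $k\ge1$:
\begin{enumerate}[(a)]
\item For every $\lambda\in\R$, $\PP_\lambda(T_n\le k)\le C\{k^2(1+\lambda_+)/n\}^\beta$.
\item If $\lambda\ge n$, then with $\PP_\lambda$--probability at least $1-Ck^{-1/2}$,
\[
T_n\le k,\qquad|Y_{(1)}|\le k/n,\qquad|\log\hat\sigma-\E_\lambda\log\hat\sigma|\le k/\sqrt n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The moments of $|Y_2-Y_1|$ of orders $\pm\frac12$ are bounded in $\lambda$. By Jensen's inequality, $\E_\lambda\hat\sigma^t=(\E_\lambda|Y_2-Y_1|^{t/r})^r\le C^{|t|}$ for $|t|\le r/2$.

(a) We have $s_\lambda'\le C(1+\lambda_+)$, and so $s_\lambda(y)^2=2\int_{-\infty}^ys_\lambda s_\lambda'\le C(1+\lambda_+)S_\lambda(y)$. Thus $\sqrt{S_\lambda}$ has Lipschitz constant at most $C\sqrt{1+\lambda_+}$. In terms of the uniform variables $U_i=S_\lambda(Y_i)$, this implies
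\[
\frac1{T_n}\le C\sqrt{\frac{1+\lambda_+}{n}}\cdot\frac{\hat\sigma\sqrt{nU_{(j+1)}}}{n(U_{(j+1)}-U_{(1)})}.
\]
The variables $U_{(j+1)}$ and $U_{(j+1)}-U_{(1)}$ are Beta$(j+1,n-j)$ and Beta$(j,n+1-j)$. Since $j>6\beta$, H\"older's inequality with three equal exponents shows that the last fraction has a bounded moment of order $2\beta$. Markov's inequality gives (a).

(b) Let $\lambda\ge n$. The negative part of the minimum satisfies
\[
n\E_\lambda(Y_{(1)})_-\le n^2\E_\lambda(Y_1)_-\le2f(0)\int_0^\infty uG(-u)\,du<\infty.
\]
Moreover, $Y_{(j+1)}$ is at most the largest of the minima of $|Y_i|$ over $j+1$ disjoint blocks of size $l=\lfloor n/(j+1)\rfloor$. Each of these minima has mean
\[
\int_0^\infty\{1-S_\infty(y)\}^l\,dy\le\frac{1}{2f(1)l}+\{1-S_\infty(1)\}^{l-1}\E_\lambda|Y_1|\le\frac Cn.
\]
Thus $n|Y_{(1)}|$ and $n(Y_{(j+1)}-Y_{(1)})$ have bounded means, and $\E_\lambda T_n^{1/2}\le C$ by the Cauchy--Schwarz inequality. The variance of $\log\hat\sigma$ is at most $C/n$. Markov's inequality gives (b).
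\end{proof}

\medskip
Now take $\beta>\delta$ and $\lambda\ge n$, and let $A$ be the event in Lemma \ref{Edge}(b). By (\ref{haar}) and Lemma \ref{Edge}(a),
\[
m_p(A)=\frac{4k^2}{n^{3/2}}\,Q_p(T_n\le k)\le\frac{Ck^{2+2\beta}}{n^{3/2}}\int\min\left\{1,\frac{1+|t|}{n}\right\}^\beta p(t)\,dt\le\frac{Ck^{2+2\beta}}{n^{3/2+\delta}}.
\]
By (\ref{markov}), the variable $X=n^{3/2+\delta}m_p/L_\theta$ satisfies $\PP_\lambda(X>x)\le Ck^{-1/2}+Ck^{2+2\beta}/x$. Taking $k=x^{1/(3+2\beta)}$ for $x\ge1$ shows that $\E_\lambda\log X\le C$. The result follows from (\ref{identity}).

\subsection*{Proof of Remark \ref{Known}}

Repeat the proof of Theorem \ref{ThRisk}(i) with $\mu'=0$ and $\sigma'=1$. For $1\le\lambda\le n$, the set $B_\lambda$ becomes an interval around $\lambda$ of length $\frac12\lambda^{3/2}n^{-1/2}$. Its $p_J$--probability is at least $n^{-1/2}/C$. The same lower bound holds for the sets used when $\lambda<1$ and when $\lambda>n$, and the bounds on the divergence are unchanged.

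\subsection*{Proof of Theorem \ref{ThMinimax}}

We first reduce arbitrary predictors to invariant ones. The argument is of Hunt--Stein type, as in \cite{LB04}, but it has to cover all $\lambda$ and all $n$ at once. Put $W_i=(Y_i-Y_1)/|Y_2-Y_1|$, so that $W_2=\pm1$ with equal probabilities. We regard $Q_p$ as the law of $W=(W_2,W_3,\dots)$ on $\{-1,1\}\times[-\infty,\infty]^{\mathbb N}$. A superscript $n$ denotes restriction to the coordinates up to $W_n$.

\begin{lemma}\label{HS}
For every predictor $q$ there is a probability law $Q$ for $W$ such that, for all $n\ge3$ and all densities $\nu$,
\[
\sup_\theta R_n(\theta,q)\ge\int R_n(\lambda,\nu)\nu(\lambda)\,d\lambda+\KL(Q_\nu^n\|Q^n).
\]
If $q$ is the posterior predictive density under $\Pi_p$, one may take $Q=Q_p$.
\end{lemma}

\begin{proof}
Write $Y_i=\mu+\sigma Z_i$. Let $P_{\lambda,Z}$ be the conditional law of $(W_3,W_4,\dots)$ given $(Z_1,Z_2)$, which is free of $(\mu,\sigma)$. The predictor assigns to this sequence a law $q(\cdot\mid x,W_2)$, where $x=(Y_1,\log|Y_2-Y_1|)$. Then
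\[
R_n(\theta,q)=\E\KL\big(P_{\lambda,Z}^n\,\|\,q^n(\cdot\mid x,W_2)\big),\qquad x=(\mu+\sigma Z_1,\ \log\sigma+\log|Z_2-Z_1|).
\]
For $t>1$, let $B_t$ and $B_t'$ be the rectangles centred at the origin with half--sides $(e^{2t},t)$ and $(e^{2t}-te^t,t-\sqrt t)$. Let $\Omega_t$ be the event that $|Z_1|\le t$ and $|\log|Z_2-Z_1||\le\sqrt t$. The map $(\mu,\log\sigma)\mapsto x$ preserves area, and on $\Omega_t$ the image of $B_t$ contains $B_t'$. Let $\bar q_t(\cdot\mid W_2)$ be the average of $q(\cdot\mid x,W_2)$ over $x\in B_t'$. Average the risk over $(\mu,\log\sigma)\in B_t$. Since the divergence is nonnegative and convex,
\[
\sup_{\mu,\sigma}R_n(\theta,q)\ge\frac{|B_t'|}{|B_t|}\,\E\big[1_{\Omega_t}\KL\big(P_{\lambda,Z}^n\,\|\,\bar q_t^{\,n}(\cdot\mid W_2)\big)\big].
\]
The space $[-\infty,\infty]^{\mathbb N}$ is compact and metrisable. Hence, along some sequence $t\to\infty$ that depends on neither $\lambda$ nor $n$, the laws $\bar q_t(\cdot\mid\pm1)$ converge weakly to laws $Q(\cdot\mid\pm1)$. Let $Q$ give probability $\frac12$ to each value of $W_2$. The divergence is lower semicontinuous under weak convergence \citep{P75}, so Fatou's lemma gives
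\begin{equation}\label{inv}
\sup_{\mu,\sigma}R_n(\theta,q)\ge\E\KL\big(P_{\lambda,Z}^n\,\|\,Q^n(\cdot\mid W_2)\big).
\end{equation}
By (\ref{posttwo}), the predictor obtained from $\Pi_p$ has $q(\cdot\mid x,W_2)=Q_p(\cdot\mid W_2)$. Thus, for $Q=Q_p$, the right side of (\ref{inv}) equals $R_n(\lambda,p)$. Finally, integrate (\ref{inv}) against $\nu$. The conditional mean of $P_{\lambda,Z}$ given $W_2$ is then $Q_\nu(\cdot\mid W_2)$, and the chain rule for the divergence gives the stated sum.
\end{proof}

\medskip\noindent\textbf{(i) and (ii)} Let $V_n^*$ denote the right side of (\ref{value}) without the $o(1)$ term. Let $\nu_n$ be the density proportional to $1/|\lambda|$ on
\[
\Gamma_n=\{\log n\le|\lambda|\le n/(\log n)^2\},
\]
so that $|\lambda|\nu_n(\lambda)\sim1/(2\log n)$ there. Fix $\epsilon>0$. Theorem \ref{ThRisk}(ii) applies along every sequence in $\Gamma_n$ for which $\log|\lambda|$ stays at least $\epsilon$ from the ends of its range. Hence $R_n(\lambda,\nu_n)=V_n^*+o(1)$ uniformly over such points. The remaining points have nonnegative risk and $\nu_n$--probability at most $C\epsilon/\log n$. Since $V_n^*=O(\log n)$ and $\epsilon$ is arbitrary,
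\begin{equation}\label{bayes}
\int R_n(\lambda,\nu_n)\nu_n(\lambda)\,d\lambda\ge V_n^*-o(1).
\end{equation}
Lemma \ref{HS} now gives $V_n\ge V_n^*-o(1)$.

For the upper bound, let $u_n(\lambda)=1/\{2(1+|\lambda|)\log(4n)\}$ on $1+|\lambda|<4n$. Since $p_n^*\ge(1-\epsilon_n)u_n$, identity (\ref{identity}) and Theorem \ref{ThRisk}(ii) give, uniformly on $\Gamma_n$,
\[
R_n(\lambda,p_n^*)\le R_n(\lambda,u_n)-\log(1-\epsilon_n)=V_n^*+o(1).
\]
Now let $\lambda\notin\Gamma_n$. At each point $\lambda'$ that enters the infimum $w_{p_n^*}(\min\{|\lambda|,n\})$, the ratio $\log(1+|\lambda'|)/\log(4n)$ lies within $C\log\log n/\log n$ of $0$ or $1$. The arcsine component of $p_n^*$ makes this infimum at least $\epsilon_n(\log n\,\log\log n)^{-1/2}/C$. Theorem \ref{ThRisk}(i) gives
\[
R_n(\lambda,p_n^*)\le\tfrac32\log n+\tfrac34\log\log n+\tfrac12\log\log\log n+C,
\]
which is below $V_n^*$ for large $n$. This proves (i) and (ii). The device of adding a small amount of prior mass near the boundary is borrowed from \cite{XB97}.

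\medskip\noindent\textbf{(iii)} By Lemma \ref{HS} and (\ref{bayes}), $\KL(Q_{\nu_n}^n\|Q_{p_n}^n)\to0$. By Pinsker's inequality, the total variation distance between these laws also tends to zero. Fix $0<\alpha'<\alpha<1$, and let $A$ be the event $\{T_{\lfloor n^\alpha\rfloor}\le n^{(\alpha-\alpha')/4}\}$, calculated from the first $\lfloor n^\alpha\rfloor$ observations with $\beta=1$. By Lemma \ref{Edge}, $\PP_\lambda(A)\to1$ uniformly in $\lambda\ge n^\alpha$, and $\PP_\lambda(A)\to0$ uniformly in $\lambda\le n^{\alpha'}$. Comparing $Q_{p_n}(A)$ with $Q_{\nu_n}(A)$ gives
\[
\limsup_n\int_{n^\alpha}^\infty p_n\le\frac{1-\alpha'}2,\qquad\liminf_n\int_{n^{\alpha'}}^\infty p_n\ge\frac{1-\alpha}2.
\]
As $\alpha'<\alpha$ are arbitrary, $\int_{n^\alpha}^\infty p_n\to(1-\alpha)/2$ for every $\alpha\in(0,1)$. Reflection gives the same limit for the left tail, and (iii) follows.

\subsection*{Proof of Theorem \ref{ThFixed}}

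Clearly (ii) implies (i). If (iii) holds, then
\[
p(\lambda)\propto\frac{\exp(-\omega_{\max\{3,\lfloor|\lambda|/4\rfloor\}})}{(1+|\lambda|)\log(e+|\lambda|)}
\]
is integrable. It satisfies $w_p(t)\ge e^{-\omega_n}/(C\log n)$ for $t\le n$. Theorems \ref{ThRisk}(i) and \ref{ThMinimax}(i) then give (ii).

Suppose that (i) holds, and let $Q$ be the law given by Lemma \ref{HS}. Put $n_k=2^{4^k}$, and let $\nu^{(k)}$ be the density proportional to $1/\lambda$ on $[n_k^{1/4},n_k^{1/2}]=[n_{k-1},n_k^{1/2}]$. Write $Q_k$ for $Q_{\nu^{(k)}}$. The argument for (\ref{bayes}) shows that
\[
\int R_{n_k}(\lambda,\nu^{(k)})\nu^{(k)}(\lambda)\,d\lambda\ge V_{n_k}-\log8-o(1).
\]
By Lemma \ref{HS}, there is $k_0$ such that
\begin{equation}\label{budget}
\KL(Q_k^{n_k}\|Q^{n_k})\le\omega_{n_k}+C,\qquad k\ge k_0.
\end{equation}
It remains to show that a single law $Q$ cannot be close to many of the laws $Q_k$.

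Let $A_k=\{T_{n_k}>n_k^{1/8}\}$, with $\beta=1$, and enlarge $k_0$ so that Lemma \ref{Edge} applies. Then
\[
Q_k(A_k^c)\le Cn_k^{-1/4},\qquad Q_k(A_i)\le Cn_i^{-1/16}\quad(k_0\le i<k).
\]
Define
\[
\zeta_k=\sum_{k_0\le i<k}1_{A_i},\qquad\psi_k=\frac{1_{A_k}}{(1+\zeta_k)^2}+\frac1{k^2}.
\]
The function $\psi_k$ depends only on $W_2,\dots,W_{n_k}$. For any sequence $W$, the indices $k$ at which $A_k$ occurs have distinct values of $\zeta_k$. Therefore $\sum_{k\ge k_0}\psi_k\le\pi^2/3$ everywhere. On the other hand,
\[
\int\log\psi_k\,dQ_k\ge-2\int\zeta_k\,dQ_k-2Q_k(A_k^c)\log k\ge-C.
\]
Jensen's inequality gives $\KL(Q_k^{n_k}\|Q^{n_k})\ge\int\log\psi_k\,dQ_k-\log\int\psi_k\,dQ$. Combining this with (\ref{budget}), we obtain $e^{-\omega_{n_k}}\le C\int\psi_k\,dQ$, and hence $\sum_ke^{-\omega_{n_k}}<\infty$. Finally, $\omega_n$ is nondecreasing and $\sum_{n_k\le n<n_{k+1}}1/(n\log n)$ is bounded in $k$. This proves (iii).

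\end{document}
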